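# Quantile-based Ordinal Optimization with Common Random Numbers: Sampling Costs under Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to select, out of $k$ stochastic systems, the one with the largest $p$th quantile when systems can be evaluated adaptively on common scenarios. The joint law is unknown. We assume only that the marginal distributions $F_j$ are continuous and that a threshold separates the best system, with quantile $\xi_1$, from the rest. We show that, under any dependence, dismissing system $j$ with error probability $\beta\to0$ takes at least about $\log(1/\beta)/\log(F_j(\xi_1)/p)$ evaluations. This floor is inversely linear in the gap, whereas the cost of independent sampling is inversely quadratic. One algorithm attains the floor to first order as $\beta\to0$ and then $k\to\infty$, provided that the gaps are bounded below, the marginals satisfy a Lipschitz-type condition, and the tail events have joint entropy $o(k)$. For arbitrary dependence, we characterize the optimal cost as $\beta\to0$, within a factor $O_p(\log^2k)$, by a prediction problem for a single scenario. For a fixed budget, an indifference zone $\Delta$ and entropy at most $H$, the minimax error exponent is $(k/\Delta+H/\Delta^2)^{-1}$ within a factor $O_p(\log\log(1/\Delta))$.

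*Key words:* quantile, ordinal optimization, common random numbers, multilevel estimation, large deviations

## 1. Introduction

Consider a finite collection of systems whose performance can be learned only by simulation, and a decision maker who wants the one with the largest $p$th quantile. Shin et al. (2022) analyze this problem for independent systems with nonparametric distributions. They show that the rate function of the probability of false selection is approximately quadratic in the gaps between quantiles, and they design algorithms that allocate samples accordingly.

Their leading application is the choice of a portfolio by value-at-risk. Portfolios that hold similar assets are dependent, and in a footnote they set this dependence aside. Yet a risk manager can revalue any portfolio on any stored market scenario. She can also look at a few portfolios on a scenario before deciding which others to revalue on it.

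The objective of this paper is to determine what this freedom is worth when nothing is known about the dependence. An algorithm may learn to predict some systems from others, but it must remain correct when its predictions are wrong. Our contributions are as follows.

(i) We identify a cost that no dependence can remove. At high confidence, an inferior system $j$ requires $1/\log(F_j(\xi_1)/p)$ evaluations per unit of $\log(1/\beta)$. We approach this floor with an overhead governed by the joint entropy of the tail events. Under the gap and regularity conditions of Corollary 1, this gives the exact first-order cost for many systems driven by few risk factors.

(ii) For every joint law with continuous marginals and a separated best system, we determine the optimal high-confidence cost within a factor $O_p(\log^2k)$. The main step is a converse: any algorithm that selects cheaply can be turned into rules that predict tail events cheaply.

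(iii) For a fixed budget and a given indifference zone, we determine the minimax error exponent over laws of bounded entropy, up to a doubly logarithmic factor. We also give a nonasymptotic bound for factor models.

The algorithm behind (i) and (ii) searches a countable family of designs and is not meant for direct implementation. The algorithm attaining the exponent in (iii) runs in polynomial time.

We review related work in §2 and formulate the problem in §3. The fixed-confidence results are in §4 and the fixed-budget results in §5. We conclude in §6. All proofs are in the appendix.

## 2. Literature Review

**Quantile-based Procedures.** The nonparametric indifference zone goes back to Sobel (1967). Pasupathy et al. (2010) and Shin et al. (2022) derive rate functions for static allocations. Agrawal et al. (2021) and Howard and Ramdas (2022) give fixed-confidence procedures. These papers sample the systems independently, so each inferior system has a cost that is inversely quadratic in its gap.

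**Procedures with Common Random Numbers.** For means, see Nelson and Matejcik (1995), Dai and Chen (1997) and Fu et al. (2007). The closest work known to us is Saad et al. (2023). For bounded outputs they obtain costs of the form (variance of a pairwise difference)/gap² + 1/gap, so inversely linear costs already appear there when two systems nearly coincide. A recent preprint (arXiv:2612.30107) separates synchronized from independent evaluation for expected shortfall under heavy tails. Our setting differs in that the systems evaluated on a scenario may depend on the values already seen there. Our gains need no pair of systems to be close, and our lower bounds cover all such adaptive designs.

**Fixed-budget Identification.** Even for independent arms, no procedure generally matches the best static exponent on every instance (Degenne 2023, Goldberger 2026). We therefore state instance-wise results at fixed confidence and minimax results at fixed budget.

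**Related Techniques.** We use several known ideas:

- multilevel estimation (Heinrich 2001, Giles 2008) and the correction of predictions by sampled labels (Angelopoulos et al. 2023);
- betting statistics (Waudby-Smith and Ramdas 2024);
- sequential design and change of measure (Chernoff 1959, Kaufmann et al. 2016);
- search with unreliable answers (Feige et al. 1994) and counting bounds for low-rank sign matrices (Srebro et al. 2004).

Our entropy accounting is in the spirit of correlation rounding (Raghavendra and Tan 2012).

## 3. Formulation

### 3.1. Model Primitives

Fix $p\in(0,1)$ and $k\ge2$. *Scenarios* $X^1,X^2,\dots$ are independent copies of a vector $X=(X_1,\dots,X_k)$ with law $P$. Let $\mathscr C$ be the set of laws with continuous marginals $F_1,\dots,F_k$, and let $\xi_j=\inf\{x:F_j(x)\ge p\}$. A system is *optimal* if its quantile is maximal. We call $P\in\mathscr C$ *separated* if, after relabeling,

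$$0<F_1(x)<p<\min_{j\ne1}F_j(x)\quad\text{for some }x. \tag{1}$$

This holds whenever the best system is unique and each equation $F_j(x)=p$ has one solution.

An *evaluation* reveals one entry $X^i_j$ at unit cost. An algorithm chooses each pair $(i,j)$ using the past observations and its own randomization. A *rule* is such an algorithm confined to a single scenario, and $|R|$ denotes the number of evaluations made by rule $R$. A rule may use an independent random seed and may evaluate nothing.

Let $B(x)=(\mathbf I\{X_j\le x\})_{j\le k}$ be the vector of tail indicators, and let $H(x)$ be its Shannon entropy in bits.

**Example 1 (Factor models).** Suppose $X_j=g_j(a_j\cdot Z)$, where $Z\in\mathbb R^d$ has any law, $a_j\in\mathbb R^d$, and $g_j$ is nondecreasing. Each tail event is a half-space for $Z$. Since $k$ half-spaces generate at most $(k+1)^d$ patterns, $H(x)\le d\log_2(k+1)$.

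*Notational conventions.* We write $\mathrm{kl}$ for the Bernoulli relative entropy, $p_*=\min(p,1-p)$, and $\Lambda(u)=\log\log(16/u)$. Positive constants $c,C$ are universal, while $c_p,C_p$ depend only on $p$.

### 3.2. Problem Formulation

*Fixed confidence.* A family of algorithms $(\pi_\beta)$ is *valid* if, under every $Q\in\mathscr C$, the probability that $\pi_\beta$ stops and selects a nonoptimal system is at most $\beta$. Let $\tau_\beta$ be its number of evaluations, taken to be infinite if it does not stop. The optimal cost at a separated law $P$ is

$$K(P)=\inf_{\text{valid families}}\ \liminf_{\beta\to0}\frac{\mathsf E_P\tau_\beta}{\log(1/\beta)}.$$

Lemma A.2 constructs one valid family that depends only on $k$ and $p$. We write $K^\circ(P)$ for the upper limit of the same ratio under that family, so $K\le K^\circ$.

*Fixed budget.* For $0<\Delta\le p_*/2$ and $2\le H\le k$, let $\mathscr P(k,\Delta,H)$ consist of the laws in $\mathscr C$ with $\sup_xH(x)\le H$ and

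$$F_b(x_0)\le p-\Delta,\qquad \min_{j\ne b}F_j(x_0)\ge p+\Delta\qquad\text{for some }b\text{ and }x_0. \tag{2}$$

Let $e_T$ be the minimax probability of false selection over this class, among algorithms making at most $T$ evaluations.

## 4. Proposed Algorithms and Main Theoretical Results

### 4.1. A Floor for the Sampling Cost

Define

$$\Phi(x)=\sum_{j\ne1}\frac1{\log(F_j(x)/p)}.$$

**PROPOSITION 1 (Universal floor).** *For every separated $P$, $K(P)\ge\Phi(\xi_1)$.*

For algorithms that never reuse a scenario, the standard change of measure gives the larger bound $\sum_{j\ne1}1/\mathrm{kl}(F_j(\xi_1),p)$. If $p=0.01$ and $F_j(\xi_1)=0.011$, system $j$ contributes about 20,400 to this sum and about 10.5 to the floor.

### 4.2. Attaining the Floor

The following rule evaluates only those systems whose tail indicators are still uncertain.

> **ALGORITHM 1: Predict $(\mu,x,L)$**
>
> The input $\mu$ is a law on $\{0,1\}^k$. Let $M_j$ be the $\mu$-probability that $B_j(x)=1$, given the indicators seen so far on the scenario. Let $M_j^1$ be its initial value.
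>
> **For** $\ell=2,\dots,L$: while some $M_j$ lies in $(2^{-\ell},1-2^{-\ell})$, evaluate the first such system. Then record $M_j^\ell=M_j$ for all $j$.
>
> If the indicators seen have $\mu$-probability zero, evaluate all systems and set $M_j=B_j(x)$.

We run the early phases on many scenarios and the later phases on few. Given an accuracy $\gamma\le1/4$ and a scale $N$, we take

$$L=\min\{\ell\ge2:\ell2^{-\ell}\le\gamma\},\qquad n_\ell=\lceil N\ell2^{-\ell}\rceil\quad(2\le\ell\le L), \tag{3}$$

and run $n_\ell$ fresh scenarios through phase $\ell$. Note that $L\ge4$, $\gamma/2<L2^{-L}\le\gamma$, and $\log L\le C\Lambda(\gamma)$.

This design estimates, for all $j$ at once, how often system $j$ is *predicted* to fall below $x$. To dismiss $j$ we need only a lower bound on $F_j(x)$. It therefore suffices to audit $j$ on scenarios where it is predicted to fall below $x$. Each confirmed prediction supplies almost $\log(F_j(x)/p)$ units of evidence.

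**THEOREM 1 (Cost above the floor).** *Let $P\in\mathscr C$ and $x$ satisfy (1), and put $\Delta=\min_{j\ne1}F_j(x)-p$. For every $\epsilon\in(0,1]$,*

$$K^\circ(P)\le(1+\epsilon)\Phi(x)+\frac1{\mathrm{kl}(F_1(x),p)}+\frac{C\,H(x)\,\Lambda(\epsilon\Delta)}{\epsilon^2\Delta^2}.$$

**COROLLARY 1 (Exact cost with many systems).** *Fix $p$, $\Delta>0$ and $\kappa<\infty$. Let $P_k$ be separated laws on $\mathbb R^k$ with $\sup_xH(x)=o(k)$. Suppose that for all $j\ne1$ and $x<\xi_1$,*

$$F_j(\xi_1)\ge p+\Delta,\qquad F_j(\xi_1)-F_j(x)\le\kappa\,(p-F_1(x)).$$

*Then $K(P_k)/\Phi(\xi_1)\to1$ and $K^\circ(P_k)/\Phi(\xi_1)\to1$ as $k\to\infty$.*

The condition involving $\kappa$ holds, for instance, when the densities satisfy $f_j\le\kappa f_1$. The entropy condition holds in Example 1 when $d=o(k/\log k)$. The algorithm is not told that a factor structure exists, and it remains valid when none does.

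### 4.3. Arbitrary Dependence

A *contrast* for system $j\ne1$ at threshold $x$ is a variable

$$G=w_1\,(p-\mathbf I\{X_1\le x\})+w_j\,(\mathbf I\{X_j\le x\}-p),\qquad w_1,w_j\ge0,\quad w_1+w_j=1.$$

Showing that a contrast has positive mean rules out $\xi_1\le x<\xi_j$.

**Definition 1 (Prediction cost).** A *scheme* is a family of rules $(R_n)_{n>0}$, and its *cost* is $\sup_n n\,\mathsf E_P|R_n|$. It *resolves* a contrast $G$ with mean $\gamma=\mathsf E_PG>0$ if, for every $n$:

(R1) $\mathsf E_P\mathrm{Var}(G\mid R_n)\le n\gamma^2$, where we condition on the seed and the observations of $R_n$;

(R2) for $i\in\{1,j\}$, the rule $R_n$ always evaluates system $i$ if $n\gamma\le w_i$.

The *prediction cost* $\Gamma(P)$ is the infimum of the costs of schemes that resolve at least one contrast for every $j\ne1$ and $x\in\mathbb R$.

Condition (R1) says that $n$ scenarios suffice to average the prediction error down to the size of the gap. Condition (R2) guards against failures of prediction that have probability zero under $P$.

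**THEOREM 2 (Selection and prediction have comparable costs).** *For every separated $P$,*

$$c_p\,\Gamma(P)\le K(P)\le K^\circ(P)\le120\,\lceil\log_2(2k)\rceil^2\,\Gamma(P).$$

*Moreover, every valid family satisfies $\mathsf E_P\tau_\beta\ge c_p\,\Gamma(P)\,\mathrm{kl}(1-\beta,\beta)$ for all $\beta<1/2$.*

The ratio of the two bounds depends on neither the gaps nor the dependence.

**Remark 1 (Why prediction is necessary).** An efficient algorithm need not predict anything on any one scenario. We therefore superimpose, on one scenario, a Poisson number of the rules that it applies to different scenarios. If a contrast were still hard to predict, its prediction error would give a perturbation of $P$ that reverses the sign of its mean and that the algorithm cannot detect. This yields a differential inequality for the prediction error.

**Example 2 (Two close systems).** Let $X_1$ be standard normal and $X_2=X_1-\delta$. Use equal weights when $|x-\xi_1|\le1$, so that $\gamma$ and $\mathrm{Var}\,G$ are both of order $\delta$. For other $x$, put all the weight on one system, so that $\gamma$ is bounded below. The scheme that evaluates both systems for $n\le C_p/\delta$, and neither otherwise, resolves these contrasts. With Proposition 1 this gives $K(P)\asymp1/\delta$ as $\delta\to0$.

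## 5. Fixed Sampling Budgets

With a fixed budget, both the predictor and the threshold must be learned with exponentially small error. Algorithm 2 does so without knowing $H$.

> **ALGORITHM 2: Predict-and-Search $(T,\Delta)$**
>
> Set $m=\lfloor T/(4k)\rfloor$, $J=\lceil8k/\Delta\rceil$ and $T_0=\lfloor T/(8J)\rfloor$.
>
> Evaluate all systems on $m$ scenarios. Form a grid from every $\lfloor m\Delta/4\rfloor$th order statistic of each system.
>
> Evaluate all systems on $m$ further scenarios. Let $\hat\mu_x$ be the resulting empirical law of $B(x)$, with entropy $\hat H_x$. Start at any grid point $x$.
>
> **Repeat** $4J$ times:
>
> 1. Use (3) with $\gamma=\Delta/4$ and $N=T_0/(24(\hat H_x+k\Delta))$. Obtain $M^\ell$ from Predict$(\hat\mu_x,x,L)$ for $\ell<L$, and set $M^L=B(x)$ by evaluating all systems.
> 2. Let $\hat F_j$ be $M_j^1$ plus the sum over $\ell=2,\dots,L$ of the average of $M_j^\ell-M_j^{\ell-1}$ on $n_\ell$ fresh scenarios. Abandon the iteration if it needs more than $T_0$ evaluations.
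> 3. Flag the systems with $\hat F_j<p$. If none is flagged, move one grid point left. If several are, move one point right. If exactly one is, give it a vote. Ignore moves off the grid.
>
> **Return** a system with the most votes.

**THEOREM 3 (Minimax error exponent).** *Let $0<\Delta\le p_*/2$, $2\le H\le k$ and $\rho=(k/\Delta+H/\Delta^2)^{-1}$. Then*

$$\frac{c\,\rho}{\Lambda(\Delta)}\le\liminf_{T\to\infty}\frac{-\log e_T}{T}\le\limsup_{T\to\infty}\frac{-\log e_T}{T}\le C_p\,\rho,$$

*and Algorithm 2 attains the bound on the left.*

**Remark 2 (Comparison with benchmarks).** The examples in the proof show that two benchmark designs have worst-case exponent at most $C_p\Delta^2/k$, even when $H=2$. One never reuses a scenario. The other evaluates every system on every scenario. When $k\ge H/\Delta$, Algorithm 2 improves on both by a factor of at least $c_p/(\Delta\Lambda(\Delta))$.

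The pilot sample in Algorithm 2 may have to be very large before the exponent takes effect. In factor models a similar bound holds at every budget, although we do not claim an efficient implementation.

**PROPOSITION 2 (Finite budgets in factor models).** *Let $0<\Delta\le p_*/2$. There is an algorithm, given only $k,p,d,\Delta$ and $T$, whose probability of false selection under every $P\in\mathscr C$ of the form in Example 1 that satisfies (2) is at most*

$$2\exp\left(-\frac{c\,T}{d\,(k/\Delta+1/\Delta^2)\log^7(k/\Delta)}\right).$$

## 6. Concluding Remarks

Dependence can change the order of the cost of quantile selection. In the minimax cost, the inversely quadratic term is paid once per bit of entropy in the tail events, and each system adds only an inversely linear term. For a general joint law, the attainable saving is governed by how cheaply tail events can be predicted.

We do not know whether the factor $\log^2k$ in Theorem 2 or the factor $\Lambda(\Delta)$ in Theorem 3 is necessary. Algorithms that realize these gains at moderate budgets and with little computation remain to be developed.

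## Appendix A: Proofs

### A.1. Proofs for Main Results

The auxiliary lemmas stated here are proved in §A.2.

Fix a separated $P$. Let $\mathscr Q$ be the convex set of $Q\in\mathscr C$ that dominate some positive multiple of $P$. For $Q\in\mathscr Q$ and a set $S$ of systems, let $r_S=dP_S/dQ_S$ be the density ratio of the marginals on $S$.

Suppose a deterministic rule $t$ evaluates the set $S(t)$. The event $\{S(t)=S\}$ depends only on $X_S$, so $r_{S(t)}$ is the likelihood ratio of the rule's observations. For a finite measure $\nu$ on deterministic rules, put

$$N_j=\int P(j\in S(t))\,\nu(dt),\qquad I(Q)=\int\mathsf E_P\log r_{S(t)}\,\nu(dt).$$

The function $I$ is an integral of relative entropies, so it is convex.

Suppose $Q$ is obtained from $P$ by replacing $X_j$, independently with probability $\eta<1$, with a draw from a fixed continuous law. Then $r_S=1$ if $j\notin S$, and $r_S\le1/(1-\eta)$ otherwise. Hence

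$$I(Q)\le N_j\log\frac1{1-\eta}. \tag{A.1}$$

**LEMMA A.1 (From algorithms to rules).** *For a valid family and $\beta<1/2$ with $\mathsf E_P\tau_\beta<\infty$, there is a finite $\nu$ such that $\sum_jN_j\le\mathsf E_P\tau_\beta/\mathrm{kl}(1-\beta,\beta)$ and $I(Q)\ge1$ for every $Q\in\mathscr Q$ under which system 1 is not optimal.*

**Proof of Proposition 1.** In (A.1), replace $X_j$ with a value above $\xi_1$. If $(1-\eta)F_j(\xi_1)<p$, then system $j$ is better than system 1 under $Q$, so $I(Q)\ge1$. Letting $1-\eta\uparrow p/F_j(\xi_1)$ gives $N_j\ge1/\log(F_j(\xi_1)/p)$. Sum over $j$ and use $\mathrm{kl}(1-\beta,\beta)\sim\log(1/\beta)$. ∎

A *test block* for system $b$ makes a bounded number of evaluations on fresh scenarios and returns finitely many bounded statistics $W_i$. We require that, for every $Q\in\mathscr C$ under which $b$ is not optimal, some $i$ satisfies $\mathsf E_Qe^{W_i}\le1$. The block's *ratio* at $P$ is its expected cost divided by $\min_i\mathsf E_PW_i$, and is infinite unless this minimum is positive.

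A block is *simple* if it uses finitely many fair coins, only compares outputs with finitely many rationals, and returns rational statistics. There are countably many simple blocks.

**LEMMA A.2 (A universal algorithm).** *There is a valid family for which, at every separated $P$, $K^\circ(P)$ is at most the ratio of every simple test block.*

**LEMMA A.3 (Multilevel statistic).** *Let $Y_0$ be a constant, and let $Y_1,\dots,Y_L$ be functions of a scenario and an independent seed. Put $D_\ell=Y_\ell-Y_{\ell-1}$. Suppose $\theta>0$ and $\theta|D_\ell|\le n_\ell/2$ everywhere. From mutually independent copies $D_\ell^{(i)}$, form*

$$W=\theta Y_0+\sum_{\ell}\sum_{i=1}^{n_\ell}\log\big(1+\theta D^{(i)}_\ell/n_\ell\big).$$

*Then $\mathsf E_Qe^W\le\exp(\theta\,\mathsf E_QY_L)$ for every $Q$, and $\mathsf E_PW\ge\theta\,\mathsf E_PY_L-\theta^2\sum_\ell\mathsf E_PD_\ell^2/n_\ell$.*

**LEMMA A.4 (Entropy accounting).** *Suppose $B(x)$ has law $\mu$, with entropy $H_\mu$. Let $c_\ell$ be the expected number of evaluations of Algorithm 1 through phase $\ell$. Then $\mathsf E(B_j-M_j^\ell)^2\le2^{-\ell}$ for all $j$ and $\ell$, and $\sum_{\ell\ge2}\ell2^{-\ell}c_\ell\le3H_\mu$.*

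**Proof of Theorem 1.** Condition (1) is open and the bound is continuous in $x$, so take $x$ rational. Write $q_j=F_j(x)$ and $B=B(x)$. Use (3) with $\gamma=\epsilon\Delta/8$ and $N=24\gamma^{-2}\log L$. Then $n_\ell\ge N\gamma/2\ge12/\gamma$ for all $\ell$.

Run Algorithm 1 with the $P$-law of $B$. By Lemma A.4, all levels together have expected cost at most $6NH(x)$. Put $v=2^{-L}$ and $\hat B_j=\mathbf I\{M_j^L>1/2\}$. Under $P$, given the observations, $\hat B_j\ne B_j$ has probability at most $v$. Let $a_j=q_j-2\gamma$ and $s_j=p/a_j$, and note that $s_j\le1-v$.

If system 1 is not optimal under $Q$, then $Q(B_1=1)\ge p$, or $Q(B_j=1)<p$ for some $j\ne1$. Hence one of the following holds:

- (a) $Q(B_1=1)\ge p$;
- (b) $Q(\hat B_j=1)\le a_j$ for some $j\ne1$;
- (c) $Q(B_j=1\mid\hat B_j=1)\le s_j$ for some $j\ne1$.

For each case and each $j$, we construct a statistic $W$ with $\mathsf E_PW\ge1$ such that $\mathsf E_Qe^W\le1$ in that case.

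*Case (a).* Evaluate system 1 on a bounded, independent random number of fresh scenarios, with mean $1/\mathrm{kl}(q_1,p)$. Let $W$ be the log-likelihood ratio of Bernoulli$(q_1)$ against Bernoulli$(p)$.

*Case (b).* Apply Lemma A.3 with $\theta=2/\gamma$ to the sequence $M_j^1-a_j,\dots,M_j^{L-1}-a_j,\hat B_j-a_j$, indexed from 1. Its last term has $P$-mean at least $2\gamma-v\ge\gamma$. Also $\mathsf E_PD_\ell^2\le6\cdot2^{-\ell}$, so

$$\sum_{\ell=2}^L\frac{\mathsf E_PD_\ell^2}{n_\ell}\le\frac{6\log L}{N}=\frac{\gamma^2}4 .$$

Thus $\mathsf E_PW\ge2-1=1$.

*Case (c).* On each level-$L$ scenario with $\hat B_j=1$, audit system $j$ independently with a fixed probability. Score $\log((1-v)/s_j)$ if $B_j=1$ and $\log(v/(1-s_j))$ otherwise. Let $W$ be the total score. Under (c), the exponential of each score has mean at most one.

Under $P$, each score has mean at least $d_j=\mathrm{kl}(1-v,s_j)$. The binary entropy of $v$ in nats is at most $v(L\log2+1)\le\gamma$. Concavity gives $\log(a_j/p)\ge(1-2\gamma/\Delta)\log(q_j/p)$. We also have $\log(q_j/p)\ge\Delta/q_j\ge\Delta$. Therefore

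$$d_j\ge(1-v)\log\frac{a_j}p-\gamma\ge\Big(1-\frac{4\gamma}\Delta\Big)\log\frac{q_j}p\ge\frac{\log(q_j/p)}{1+\epsilon}.$$

Choose the audit probability so that the expected number of audits under $P$ is $1/d_j$. This is possible because

$$n_L\,P(\hat B_j=1)\,d_j\ge\frac{12}{\gamma}\cdot\frac{q_j}2\cdot\frac{\Delta}{2q_j}\ge1 .$$

The resulting block has ratio at most $1/\mathrm{kl}(q_1,p)+6NH(x)+(1+\epsilon)\Phi(x)$. Approximate its coin probabilities by dyadic numbers and round its statistics down to rationals. This gives simple test blocks whose ratios approach the same bound. Lemma A.2 completes the proof. ∎

**Proof of Corollary 1.** Letting $x\to-\infty$ in the hypothesis shows that $\kappa p>\Delta$. For $\epsilon\le1/2$, choose $x$ with $F_1(x)=p-\epsilon\Delta/\kappa$. Then $F_j(x)-p\ge(1-\epsilon)(F_j(\xi_1)-p)$, so $\Phi(x)\le\Phi(\xi_1)/(1-\epsilon)$ by concavity. The other two terms in Theorem 1 are $o(k)$, while $\Phi(\xi_1)\ge(k-1)/\log(1/p)$. Let $k\to\infty$ and then $\epsilon\to0$, and use Proposition 1. ∎

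**Proof of Theorem 2.** Steps 1–3 prove the lower bound and Steps 4–5 the upper bound.

Assume $\mathsf E_P\tau_\beta<\infty$ and take $\nu$ from Lemma A.1. Add to it mass $2/p_*^2$ on the rule that evaluates all systems. By the proof of Proposition 1, the original $\sum_jN_j$ is at least $(k-1)/\log(1/p)$. The new total $V=\sum_jN_j$ therefore satisfies

$$V\le C_p\,\mathsf E_P\tau_\beta/\mathrm{kl}(1-\beta,\beta).$$

Now every $N_j\ge1$. By Pinsker's inequality, $I(Q)<1$ implies that $Q$ is at total variation distance less than $p_*/2$ from $P$.

*Step 1 (choice of contrast).* Fix $j\ne1$ and $x$. The set

$$\mathscr K=\{(p-Q(X_1\le x),\ Q(X_j\le x)-p):Q\in\mathscr Q,\ I(Q)<1\}$$

is convex and contains the point corresponding to $P$. By Lemma A.1 it misses the open negative quadrant. A separating line gives weights $w_1,w_j$ whose contrast $G$ satisfies, for $Q\in\mathscr Q$,

$$\mathsf E_QG<0\ \Longrightarrow\ I(Q)\ge1. \tag{A.2}$$

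If $F_j(x)\le p/2$, the second coordinate is negative throughout $\mathscr K$, and we take $w_1=1$. If $1-F_1(x)\le(1-p)/2$, the first coordinate is negative throughout $\mathscr K$, and we take $w_j=1$. These two cases cannot both occur. Thus $w_j>0$ implies $F_j(x)>p_*/2$, and $w_1>0$ implies $1-F_1(x)>p_*/2$. Put $\gamma=\mathsf E_PG$.

*Step 2 (forced evaluations).* Let $i\in\{1,j\}$ have $w_i>0$. With probability $\eta=1/(2N_i)$, replace $X_i$ with a value below $x$ if $i=1$, or above $x$ if $i=j$. By (A.1), $I(Q)<1$. The mean of $G$ falls by at least $w_i\eta p_*/2$, so (A.2) gives

$$w_i\le4N_i\gamma/p_* .$$

In particular $\gamma>0$. Define $S_n=\{i:N_i\ge p_*n/32\}$. Then $n|S_n|\le32V/p_*$, and each $i\in\{1,j\}$ outside $S_n$ has $w_i<n\gamma/8$.

*Step 3 (Poisson superposition).* Fix $n$. Let $R(u)$ first evaluate $S_n$, and then run every rule in a Poisson process of intensity $u\nu$, all on the same scenario. Set $R_n=R(4/n)$. This scheme does not depend on $j$ or $x$. It has cost at most $(4+32/p_*)V$, and it satisfies (R2) by Step 2. It remains to prove (R1).

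For a deterministic rule $R$, let $\Pi_R$ denote conditional expectation under $P$ given its observations. Put $\mathcal E(R)=\|G-\Pi_RG\|^2$, with the norm of $L^2(P)$. Let $v(u)$ be the average of $\mathcal E(R(u))$ over the Poisson seed. Write $R\vee t$ for $R$ followed by $t$. Since $\nu$ is finite, differentiating the Poisson series gives

$$-v'(u)=\int\mathsf E_{\rm seed}\big[\mathcal E(R(u))-\mathcal E(R(u)\vee t)\big]\,\nu(dt)\ \ge0 .$$

Define the function $g=\mathsf E_{\rm seed}[G-\Pi_{R(u)}G]$ of the scenario. Then $\mathsf E_Pg=0$ and $\mathsf E_P[gG]=v(u)$. Only systems outside $S_n$ contribute to $g$, so $|g|\le n\gamma/4$.

For deterministic rules $R$ and $t$, the rule $R\vee t$ observes everything that either one does. Hence

$$\|\Pi_t(G-\Pi_RG)\|^2\le\|\Pi_{R\vee t}(G-\Pi_RG)\|^2=\mathcal E(R)-\mathcal E(R\vee t).$$

Jensen's inequality over the seed now gives

$$\int\|\Pi_tg\|^2\,\nu(dt)\le-v'(u). \tag{A.3}$$

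Suppose that $v(4/n)>n\gamma^2$. Then $v(u)>n\gamma^2$ for all $u\le4/n$. For such $u$, put $s=2\gamma/v(u)$ and $dQ=(1-sg)\,dP$. Since $|sg|\le1/2$, we have $Q\in\mathscr Q$. Moreover $\mathsf E_QG=-\gamma<0$.

Use (A.2), the inequality $-\log(1-z)\le z+z^2$ for $|z|\le1/2$, and (A.3):

$$1\le I(Q)=\int\mathsf E_P[-\log(1-s\Pi_tg)]\,\nu(dt)\le-s^2v'(u)=4\gamma^2\,(1/v)'(u).$$

Integrating over $[0,4/n]$ gives $1/v(4/n)\ge1/(n\gamma^2)$, a contradiction. So (R1) holds and $\Gamma(P)\le(4+32/p_*)V$. This proves both lower bounds.

*Step 4 (one contrast).* Take a scheme as in Definition 1, with finite cost $U$. Condition (R2) at $x=\xi_1$ forces $R_n$ to evaluate each $j\ne1$ when $n\le1/(1-p)$. At $x=\xi_j$ it forces $R_n$ to evaluate system 1 when $n\le1/p$. Hence $U\ge k$. The scheme also resolves the constant contrasts at $x=+\infty$ with $w_j=1$ and at $x=-\infty$ with $w_1=1$.

Let $L=\lceil\log_2(2k)\rceil$, $m_\ell=2^{1-\ell}U$ and $n_\ell=\lceil m_\ell\rceil$. Then $1/2\le m_L\le U/k$ and $n_\ell\le2m_\ell$.

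Fix a resolved contrast $G$ with mean $\gamma$. The rule $R_{m_0}$ has expected cost at most $1/2$, so it evaluates nothing with probability at least $1/2$. Therefore $\mathrm{Var}\,G\le2m_0\gamma^2$, and both weights are smaller than $m_0\gamma$.

Put $Y_0=\gamma$, $Y_L=G$, and $Y_\ell=\mathsf E_P(G\mid R_{m_\ell})$ for $0<\ell<L$. Choose versions in which each indicator is predicted by a number in $[0,1]$, and by its actual value when it is observed. Then

$$\mathsf E_PD_\ell^2\le2(2m_{\ell-1}+m_\ell)\gamma^2=10m_\ell\gamma^2.$$

By (R2), a system contributes to $D_\ell$ only if its weight is below $m_{\ell-1}\gamma$. Hence $|D_\ell|\le4m_\ell\gamma$ everywhere. Lemma A.3 with $\theta=1/(20L\gamma)$ gives

$$\mathsf E_PW\ge\frac1{20L}-\frac{10L}{400L^2}=\frac1{40L}.$$

Each level has expected cost at most $3U$, and the same evaluations serve all contrasts.

*Step 5 (a finite block).* In the statistic for $(j,x)$, replace the observed indicators with $\mathbf I\{X_1\le x^+\}$ and $\mathbf I\{X_j\le x^-\}$. Here $[x^-,x^+]$ is a neighborhood of $x$ in $[-\infty,\infty]$ with rational or infinite endpoints. The marginals are continuous, so a small neighborhood changes $\mathsf E_PW$ arbitrarily little. By compactness, finitely many neighborhoods cover $[-\infty,\infty]$ for each $j$.

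If system 1 is not optimal under $Q$, there are $j$ and $y$ with $Q(X_1\le y)\ge p\ge Q(X_j\le y)$. A statistic for $j$ whose neighborhood contains $y$ has $\mathsf E_QY_L\le0$, and hence $\mathsf E_Qe^W\le1$. So these statistics form a test block.

Every decision and prediction is a bounded Borel function of a uniform seed and the entries already seen. Approximate these functions in $P$-probability by rational step functions on dyadic cells. Keep the forced evaluations, the observed indicators, and the range $[0,1]$. The bound on $|D_\ell|$ and the first assertion of Lemma A.3 are unaffected, and all $P$-expectations converge.

After rounding the statistics down, we obtain simple test blocks with ratio at most $3UL\cdot40L+o(1)$. Lemma A.2 completes the proof. ∎

**Proof of Theorem 3.** Put $r=\rho/\Lambda(\Delta)$, so that $r\le\Delta/k$. The estimates in Steps 1–3 hold uniformly over the class for large $T$.

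*Step 1 (pilots).* The grid has at most $J$ points. The interval $\{x\ge x_0:F_b(x)\le p-\Delta/2\}$ has $F_b$-mass at least $\Delta/2$. Except with probability $e^{-m\Delta/16}$, it contains at least $m\Delta/4$ values of system $b$ from the first pilot. It then contains a grid point $x_*$.

Let $\mu_x$ be the law of $B(x)$. By the method of types, $\mathrm{KL}(\hat\mu_x\|\mu_x)\le\Delta$ at all grid points, except with probability $J(m+1)^{2^k}e^{-m\Delta}$. Both exceptional probabilities have exponent at least $cr$. Condition on pilots for which neither exception occurs.

Fix a grid point and drop the subscript $x$. We have $\|\sqrt\mu-\sqrt{\hat\mu}\|_2^2\le\Delta$. So for any function $0\le f\le a$, the triangle inequality gives

$$\mathsf E_\mu f\le2\mathsf E_{\hat\mu}f+2a\Delta,\qquad\mathsf E_{\hat\mu}f\le2\mathsf E_\mu f+2a\Delta. \tag{A.4}$$

Take $f=-\log_2(\mu/2+2^{-k-1})$, which is at most $k+1$. By Gibbs' inequality and (A.4),

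$$\hat H\le\mathsf E_{\hat\mu}f\le2(H+1)+2(k+1)\Delta\le3(H+k\Delta).$$

Thus $N\ge T_0/(96(H+k\Delta))$.

*Step 2 (one iteration).* By Lemma A.4 and (A.4), the expected number of evaluations needed is at most

$$2N(6\hat H+3k\Delta+k\gamma)\le12N(\hat H+k\Delta)=T_0/2 .$$

The scenarios have independent costs in $[0,k]$, so the iteration is abandoned with probability at most $e^{-T_0/(6k)}$.

The same two results give $\mathsf E(M_j^\ell-M_j^{\ell-1})^2\le12\cdot2^{-\ell}+8\Delta$. Since $\sum_{\ell\le L}2^\ell/\ell\le C/\gamma$, the variance of $\hat F_j$ is at most $C(\log L)/N$. The estimator is unbiased, and its centered independent summands are bounded by $2/n_L\le4/(N\gamma)$. Bernstein's inequality gives

$$\mathsf P(|\hat F_j-F_j(x)|\ge\Delta/4)\le2\exp(-cN\Delta^2/\log L).$$

Call an iteration *bad* if it is abandoned or some estimate errs by at least $\Delta/4$. Given the past, this has probability at most $(2k+1)e^{-crT_0}$.

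*Step 3 (the search).* In a good iteration, $b$ is flagged if $x\le x_*$, and no other system is flagged if $x\ge x_*$. So a good iteration either votes for $b$ or moves toward $x_*$.

Suppose there are $z<J$ bad iterations. Then at most $J+z$ good iterations are moves. System $b$ receives at least $3J-2z>z$ votes and wins. The probability of at least $J$ bad iterations is at most $2^{4J}((2k+1)e^{-crT_0})^J$. Since $JT_0\sim T/8$, the left inequality follows.

*Step 4 (converse).* Suppose a reference law $P^0$ has alternatives $P^1,\dots,P^h$ in the class, with $j$ best under $P^j$. Suppose also that the relative entropy of the observations, from $P^0$ to $P^j$, is at most $a$ times the $P^0$-expected number of evaluations of $j$.

Under $P^0$, at least $h-1$ of these systems are selected with probability at most $1/2$. One of them is evaluated at most $T/(h-1)$ times on average. Data processing and the bound $\mathrm{kl}(u,v)\ge u\log(1/v)-\log2$ give

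$$-\log e_T\le\frac{2aT}{h-1}+2\log2 .$$

First, let all systems equal one uniform variable $Z$ under $P^0$. Under $P^j$, replace $X_j$ with an independent uniform draw from $[1,2]$ with probability $2\Delta/(p+\Delta)$. Then (2) holds at $x_0=p+\Delta$, and the entropy is at most $\log_23$. As in (A.1), we may take $a=\log\frac{p+\Delta}{p-\Delta}\le C_p\Delta$, with $h=k$.

Second, let $h=\lfloor H\rfloor$ systems be independent uniforms. Let all the others equal $Z-2$ for a further independent uniform $Z$. Under $P^j$, rescale the density of $X_j$ on the two sides of $p+\Delta$ so that $F_j(p+\Delta)=p-\Delta$. The entropy is at most $h$, and $a=\mathrm{kl}(p+\Delta,p-\Delta)\le C_p\Delta^2$.

The exponent is therefore at most $C_p\min(\Delta/k,\Delta^2/H)\le2C_p\rho$. ∎

For the first benchmark in Remark 2, use the marginals of the second example with $h=k$ and couple them comonotonically. The entropy is then at most $\log_23$. For the second benchmark, use the second example with $h=2$ and note that only $T/k$ scenarios are seen.

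**Proof of Proposition 2.** Let $A=C_0\log(k/\Delta)$ with $C_0$ a large universal constant. Put $L=\lceil\log_2(1/\Delta)\rceil$ and $n_0=2^L\lceil A^3/\Delta\rceil$. Each probabilistic assertion below fails with probability at most $2e^{-A}$.

*Step 1 (completion).* Fix $x$, at most $n\le n_0$ scenarios, and a set of systems. Their indicator matrix is a sign pattern, without zeros, of the quadratic polynomials $u_j-a_j\cdot Z^i$, for suitable $u_j$. These polynomials have at most $(n+k)(d+1)$ variables.

By Warren (1968), $m\ge V$ real polynomials of degree at most $D$ in $V$ variables have at most $(4eDm/V)^V$ sign patterns without zeros. If $m<V$, there are at most $2^V$ patterns. So the logarithm of the number of possible matrices is $O((n+k)dA)$.

Given $v\in(0,1]$, evaluate $O((n+k)dA/v)$ uniformly random entries and choose a possible matrix that agrees with them. By a union bound over possible matrices, its error rate is at most $v/8$. At least half of its columns then have error rate at most $v/4$.

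Test each column on $O(A/v)$ fresh random entries, and accept it if the observed error rate is at most $v/2$. By Chernoff's bound, every column with rate at most $v/4$ is accepted and none with rate above $v$ is. Repeat on the remaining columns. After $O(\log k)$ rounds every column has error rate at most $v$, at total cost $O((n+k)dA^2/v)$.

*Step 2 (estimation).* Let $I_0$ be a set of $n_0$ fresh scenarios. For $\ell=0,\dots,L-1$, obtain a completion $\hat B^\ell$ on $I_\ell$ with $v=2^{-\ell}$, and then draw a uniformly random half $I_{\ell+1}$ of $I_\ell$. On $I_L$, evaluate everything and put $\hat B^L=B$. Define

$$\hat F_j=\operatorname{avg}_{I_0}\hat B_j^0+\sum_{\ell=1}^L\operatorname{avg}_{I_\ell}(\hat B_j^\ell-\hat B_j^{\ell-1}).$$

Then

$$\hat F_j-\operatorname{avg}_{I_0}B_j=\sum_{\ell<L}\big(\operatorname{avg}_{I_\ell}-\operatorname{avg}_{I_{\ell+1}}\big)(\hat B_j^\ell-B_j).$$

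Bernstein's inequality holds for sampling without replacement (Hoeffding 1963, Theorem 4). It bounds each term by $O(\sqrt{A/n_0}+A/|I_L|)=O(\Delta/A)$. The same bound holds for $\operatorname{avg}_{I_0}B_j-F_j(x)$. For large $C_0$, every $\hat F_j$ is therefore within $\Delta/4$ of $F_j(x)$. The cost is $O(dA^6(k/\Delta+1/\Delta^2))$.

*Step 3 (selection).* Evaluate all systems on $\lceil2A/\Delta\rceil$ scenarios and use the values as a grid. It contains a point $x_*$ as in the proof of Theorem 3. Bisection with the flagging rule of Algorithm 2 finds $b$ after $O(A)$ uses of Step 2.

There are $O(kA^3)$ assertions in all, so for large $C_0$ this run succeeds with probability at least $3/4$. Abort it if it exceeds its cost bound $T_1=O(dA^7(k/\Delta+1/\Delta^2))$. The plurality vote of $\lfloor T/T_1\rfloor$ independent runs errs with probability at most $2e^{-T/(8T_1)}$. ∎

### A.2. Proofs for Auxiliary Lemmas

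**Proof of Lemma A.1.** Freeze the algorithm's seed and all scenarios other than the $i$th. Its behavior on scenario $i$ is then a deterministic rule $t_i$, and $t_i$ is independent of $X^i$. Define

$$\nu=\frac{\sum_i\mathsf P(t_i\in\cdot\,,\ t_i\text{ evaluates something})}{\mathrm{kl}(1-\beta,\beta)}.$$

Both the mass of $\nu$ and $\sum_jN_j$ are at most $\mathsf E_P\tau_\beta/\mathrm{kl}(1-\beta,\beta)$.

The likelihood ratio of all the observations is $\prod_ir_{S(t_i)}(X^i)$. Its factors are bounded above, and the number of nontrivial factors has finite mean. By Fubini's theorem, its expected logarithm is $I(Q)\,\mathrm{kl}(1-\beta,\beta)$. The event of stopping and selecting system 1 has probability at least $1-\beta$ under $P$ and at most $\beta$ under $Q$. Data processing gives $I(Q)\ge1$. ∎

**Proof of Lemma A.2.** Enumerate the simple test blocks for all systems. In round $r=1,2,\dots$, put $A_r=2^{r-1}\log(1/\beta)+r$ and $\epsilon_r=A_r^{-1/8}$, and proceed as follows.

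1. Among the first $\lfloor\log A_r\rfloor$ blocks, retain those whose cost, number of statistics, and absolute values of statistics never exceed $\log A_r$.
2. Run each retained block $\lceil\sqrt{A_r}\rceil$ times. Let $\hat c$ be its average cost. Let $\hat w$ be the smallest average of its statistics, minus $2\epsilon_r$.
3. Among blocks with $\hat w\ge1/\log A_r$, choose one minimizing $\hat c/\hat w$. If there is none, go to the next round.
4. Run the chosen block $\lceil A_r/\hat w\rceil$ more times. If every statistic sums to at least $A_r$ over these runs, stop and select the block's system.

By Markov's inequality, round $r$ makes a false selection with probability at most $e^{-A_r}$. These probabilities sum to at most $\beta$, so the family is valid.

Fix $P$ and a simple block with finite ratio $R$, and let $\beta\to0$. By Hoeffding's inequality, all averages in round $r$, including those of the final runs, are within $\epsilon_r$ of their means except with probability $o(A_r^{-2})$. On this event the fixed block is eligible, the algorithm stops, and the round costs at most $(R+o(1))A_r$.

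In every case the round costs $O(A_r\log^2A_r)$. Since $A_{r+1}\le2A_r$, the exceptional events and later rounds contribute $o(1)$ to the expected cost. Hence $K^\circ(P)\le R$. ∎

**Proof of Lemma A.3.** By independence,

$$\mathsf E_Qe^W=e^{\theta Y_0}\prod_\ell(1+\theta\,\mathsf E_QD_\ell/n_\ell)^{n_\ell}\le\exp(\theta\,\mathsf E_QY_L).$$

The second assertion follows from $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. ∎

**Proof of Lemma A.4.** At the end of phase $\ell$, the conditional variance of $B_j$ is $M_j^\ell(1-M_j^\ell)\le2^{-\ell}$. This also holds for $\ell=1$.

Let $b_i$ be the expected number of evaluations made during phase $i$. Each reveals an indicator whose conditional entropy is at least $i2^{-i}$ bits. The sequence of revealed indicators is a function of $B(x)$, so the chain rule gives $\sum_ii2^{-i}b_i\le H_\mu$. Finally, $c_\ell=\sum_{i\le\ell}b_i$, and $\sum_{\ell\ge i}\ell2^{-\ell}=(2i+2)2^{-i}\le3i2^{-i}$ for $i\ge2$. ∎
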